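# Low-Dimensional Gradient Sets help Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient weighting pays off when the gradients of the regression function $f$ fit in a thin box. We show that it is enough that few small balls cover the set of gradients, whatever its shape. Let $f$ be differentiable and 1-Lipschitz on the unit ball of $\mathbb R^d$, with outputs in $[-1,1]$. Suppose that $A\epsilon^{-k}$ balls of radius $\epsilon$ cover its gradients at every scale, with $k\ge1$. Then a single regressor, which knows nothing about this set, has squared error $O((A^2\log n/n)^{1/(1+2k)})$ under every input distribution on the ball, with no dependence on $d$. If $f$ is $C^2$ on a larger ball and its gradients lie on an unknown $k$-manifold of controlled reach and size, the minimax rate for fixed $d$ is $n^{-2/(2+k)}$ up to logarithms. In contrast, for some functions on a cube with $k$-dimensional gradient sets, kernel and nearest neighbor regressors behave as in dimension $\Omega(k^2)$, even if an oracle that knows $f$, but not the noise, picks a metric for each query. Our regressors are not computationally efficient.

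## 1 Introduction

The gradients of a regression function $f$ on $\mathbb R^d$ may occupy only a small part of $\mathbb R^d$. Kpotufe and Boularias [1] exploit one form of this. When the partial derivatives have very different sizes, weighting the coordinates accordingly makes the problem behave like a low-dimensional one, although every coordinate is relevant. Later methods allow rotations, and so replace a thin box of gradients by a thin ellipsoid or a subspace.

For the *inputs*, linear structure is known to be unnecessary: regression is easy whenever they have low intrinsic dimension [7]. We ask whether the same holds for the *gradients*. Let $B$ be the closed unit ball, and let $N(K,\epsilon)$ be the least number of closed Euclidean $\epsilon$-balls covering a set $K$. Define
$$K_f=\{\nabla f(x):x\in B\},\qquad N_f(\epsilon)=N(K_f,\epsilon).$$

If $|f'_i|\le W_i$, then $N_f(\epsilon)\le\prod_i(1+\sqrt d\,W_i/\epsilon)$, so this quantity sees the structure used by gradient weights. It also sees much more.

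- A differentiable value function $\max_\theta\{\langle a(\theta),x\rangle+b(\theta)\}$, with $\theta\in[0,1]^k$ and $a$ Lipschitz, has its gradients in the range of $a$. This set has dimension at most $k$, yet may span $\mathbb R^d$.
- The gradients may be sparse, with a support that moves with $x$.
- If $f_1,\dots,f_r$ have gradient sets of box dimensions $k_1,\dots,k_r$, the chain rule gives dimension at most $r+\sum_ik_i$ for any $C^1$ function of them.

We show that $N_f$ alone bounds the sample complexity. No sparsity, functional form or modulus of continuity of $\nabla f$ is needed. Up to logarithms, error $O(\epsilon)$ is reached with $\epsilon^{-4}N_f(\epsilon)^{O(\log\log(1/\epsilon))}$ samples, in every dimension and for every input distribution (Theorem 1). A fixed power of the covering number is necessary, already for every symmetric convex body of allowed gradients (Proposition 1).

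Say that the rate $n^{-2/(2+D)}$, up to logarithms, has *effective dimension* $D$. For $k$-dimensional gradient sets, Theorem 1 gives $D\le4k$, with constants free of $d$. On a cube of fixed dimension we get $D\le2k$ (Theorem 3). When $f$ is $C^2$ on a larger ball and its gradients lie on a manifold, we get the exact value $D=k$ (Theorem 2).

Reweighting distances cannot achieve this in general. On the cube, local averaging has $D\ge k^2/100$ for suitable $d$, with any query-dependent metric chosen independently of the noise (Theorem 3).

### Most related work

Metrics built from gradients [1, 2, 3] and estimators of an index space [4, 5, 6] use coordinatewise norms, second moments or the span of the gradients. None of these summaries detects that the gradients lie on a curve which spans $\mathbb R^d$.

Nonlinear structure has been studied for functions that factor through the nearest-point projection on a manifold [8, 9, 10]. Those results rely on that functional form, and on such models they can give better exponents than ours. Ausset et al. [11] assume that the gradient is sparse at a point. This improves the prefactor of their gradient estimate, while the exponent remains that of dimension $d$.

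Covering numbers of gradient sets were used by Chatterjee and Dembo [12] for large deviations. If the gradients lie in a known symmetric *convex* body, then $f$ is Lipschitz for the dual norm, and our question reduces to the entropy duality theorem of Artstein, Milman and Szarek [13]. Lemma 2 is a nonconvex counterpart of one direction of that theorem, with an extra $\log\log$ factor. We borrow from [13] the idea of iterating over rapidly separated scales. Theorem 3(a) has a Boolean analogue: a function of sensitivity $s$ is determined by a Hamming ball of radius $2s$ [14]. Theorem 3(b) uses the unambiguous DNFs of Pabbaraju [15], which sharpen those of Balodis et al. [16].

## 2 Technical motivation

Let $\mathcal F_d$ be the class of functions that are differentiable on a neighborhood of $B$ and satisfy $|f|\le1$ and $\|\nabla f\|\le1$ on $B$.

**A global metric sees only the convex hull of the gradients:** Let $\phi$ be smooth and zero on $(-\infty,3/4]$, with $|\phi'|\le1$ and $\phi'(0.9)=1$. Put $f(x)=\frac1d\sum_i\phi(x_i)$. At most one coordinate of a point of $B$ exceeds $3/4$. So $K_f$ lies on $d$ segments of total length 2 through the origin, and $N_f(\epsilon)\le2/\epsilon$ for $\epsilon\le1$.

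Any seminorm $\rho$ for which $f$ is 1-Lipschitz satisfies $\rho(v)\ge\|v\|_\infty/d$. The $2^d$ points of $\{\pm d^{-1/2}\}^d$ are then $2d^{-3/2}$ apart. Learning all $\rho$-Lipschitz functions to an accuracy of order $d^{-3/2}$ therefore takes exponentially many samples (Lemma 6). Theorem 1 learns $f$ to that accuracy with polynomially many.

**Few gradients leave few places for a maximum:** We use instead a property of differentiable functions that does not survive convexification. At an interior maximizer of $u(x)-\frac\lambda2\|x\|^2$ we have $x=\nabla u(x)/\lambda$. Thus a short list of possible gradients gives a short list of possible near-maximizers. Repeating this step gives the following lemma.

**Lemma 1 (Locating maxima).** *Let $D\subset\mathbb R^d$ be finite, $\delta>0$, $r_0=1$ and $r_1,\dots,r_J>0$. There is a set $\Gamma\subset B$ of at most $|D|^J$ points with the following property. If $u$ is differentiable and $L$-Lipschitz on $B$, and all its gradients are within $\delta$ of $D$, then*
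$$\max_Bu\le\max_\Gamma u+\frac\delta2\sum_{j<J}\frac{r_j^2}{r_{j+1}}+Lr_J .$$

*Proof.* Let $\Pi$ be the projection on $B$, and let $\lambda_j=\delta/r_{j+1}$. Let $\Gamma$ consist of the endpoints $c_J$ of all sequences
$$c_0=0,\qquad c_{j+1}=\Pi(c_j+q_j/\lambda_j),\qquad q_j\in D .$$

Let $x_0$ maximize $u$ on $B$, so that $\|x_0-c_0\|\le r_0$. Given $x_j,c_j$ with $\|x_j-c_j\|\le r_j$, let $x_{j+1}$ maximize $u(x)-\frac{\lambda_j}2\|x-c_j\|^2$ on $B$. Comparison with $x_j$ gives
$$u(x_{j+1})\ge u(x_j)-\lambda_jr_j^2/2 .$$
The first-order optimality condition reads $x_{j+1}=\Pi(c_j+\nabla u(x_{j+1})/\lambda_j)$. Choose $q_j\in D$ within $\delta$ of $\nabla u(x_{j+1})$. Since $\Pi$ is nonexpansive, $\|x_{j+1}-c_{j+1}\|\le\delta/\lambda_j=r_{j+1}$.

Finally $u(c_J)\ge u(x_J)-Lr_J$. Adding the losses proves the claim. $\square$

Applied to the difference of two functions, the lemma shows that a function with few gradients is nearly determined by few of its values. For $0<\epsilon\le1/4$ put $J(\epsilon)=\lceil\log_2\log_2(1/\epsilon)\rceil$.

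**Lemma 2 (Entropy).** *Let $(\delta,J)$ be either $(\epsilon^2,1)$ or $(\epsilon,J(\epsilon))$. The class $\{f\in\mathcal F_d:N_f(\delta)\le M\}$ splits into at most $(3/\delta)^{dM}(3/\epsilon)^{M^{2J}}$ parts, each of diameter at most $19\epsilon$ in the uniform norm on $B$.*

*Proof.* Fix a $\delta$-net of $B$ with at most $(3/\delta)^d$ points. The centers of a cover of $K_f$ can be taken in $B$. Rounding them to the net gives an $M$-tuple $\mathcal C$ such that every gradient of $f$ is within $2\delta$ of $\mathcal C$. Group the functions by $\mathcal C$.

If $f,g$ are in one group, then $\pm(f-g)$ are 2-Lipschitz, with gradients within $4\delta$ of $D=\mathcal C-\mathcal C$. Apply Lemma 1, which gives $|\Gamma|\le M^{2J}$.

- In the first case take $r_1=\epsilon$. The loss is $4\epsilon$.
- In the second case take $r_j=2^{1-j-2^j}$. Then $r_j^2/r_{j+1}=2^{2-j}$ and $r_J\le\epsilon$, so the loss is at most $18\epsilon$.

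Hence $\|f-g\|_\infty\le\max_\Gamma|f-g|+18\epsilon$. Cut $[-1,1]$ into at most $3/\epsilon$ intervals of length at most $\epsilon$, and split each group according to the intervals containing the values on $\Gamma$. $\square$

Differentiability at every point is essential. Signed sums of disjoint pyramids $(r-\|x-c\|_\infty)_+$ have gradients in $\{0,\pm e_1,\dots,\pm e_d\}$ almost everywhere. Yet they are the usual bumps that force the rate $n^{-2/(2+d)}$. Smoothing their edges shows that it is also not enough to control the gradient at most inputs.

## 3 Estimating $f$

The regressor reads $(X_1,Y_1),\dots,(X_n,Y_n)$ in order and aggregates a countable family of experts. Each expert guesses the inner products of the input with the centers of a cover of $K_f$, and applies a function from Lemma 2.

A *type* consists of a scale $\epsilon=2^{-i}$ with $i\ge2$, one of the two pairs $(\delta,J)$ of Lemma 2, and integers $1\le N\le M$. Put $m=\min(N,d)$. Let $Z$ be an $\epsilon$-net of the unit ball of $\mathbb R^m$, with at most $(3/\epsilon)^m$ points. Let $\mathcal H$ contain one function from each part given by Lemma 2 in dimension $m$.

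An *expert* of this type consists of $h\in\mathcal H$, points $a_1,\dots,a_N\in Z$, and lists $L_1,\dots,L_N$. Each list has at most $\epsilon^{-2}$ entries $(s,\sigma)\in[n]\times\{\pm1\}$. At time $t$ the expert forms
$$w_j=\epsilon\sum_{(s,\sigma)\in L_j,\ s\le t}\sigma X_s,\qquad z=\operatorname*{arg\,min}_{z'\in Z}\ \max_{j\le N}\big|\langle w_j,X_t\rangle-\langle a_j,z'\rangle\big|,\tag{1}$$
with ties broken in a fixed order. It predicts $h(z)$.

Give each type the mass $2^{-i-N-M}$, shared equally among its experts. The total mass is at most 1. Write $\pi_e$ for the mass of expert $e$, and $e_t$ for its prediction at time $t$. The online prediction $\hat f_t(X_t)$ is the average of the $e_t$ with weights proportional to
$$\pi_e\exp\Big(-\frac18\sum_{s<t}(e_s-Y_s)^2\Big).\tag{2}$$
Let $\hat f_t(x)$ be the prediction that would be made if $X_t=x$. The batch regressor is $f_n=\frac1n\sum_t\hat f_t$. Only $n$ and $d$ are used in this construction.

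## 4 Rates in terms of the gradient set

### 4.1 Theoretical setup

#### 4.1.1 Marginal $\mu$

The inputs lie in $B$. In the online setting each $X_t$ may depend arbitrarily on the past. In the batch setting the pairs are i.i.d., with an arbitrary marginal $\mu$.

#### 4.1.2 Regression function and noise

We assume $f\in\mathcal F_d$, $|Y_t|\le1$ and $\mathbb E[Y_t\mid X_t,\text{past}]=f(X_t)$. The online risk is
$$R_n=\frac1n\sum_{t=1}^n\mathbb E\big(\hat f_t(X_t)-f(X_t)\big)^2 .$$
In the batch setting, convexity gives $\mathbb E\|f_n-f\|_{2,\mu}^2\le R_n$. Every upper bound below therefore holds in both settings. The lower bounds are for the batch setting. Throughout, $n\ge2$.

#### 4.1.3 Parameters varying with $\epsilon$

The bound involves $N_f(\epsilon)$ and
$$S_f(\epsilon)=\min\big\{N_f(\epsilon^2)^2,\ N_f(\epsilon)^{2J(\epsilon)}\big\}.$$

### 4.2 Main theorems

**Theorem 1.** *There is a universal constant $C$ such that, for every $d$ and every $f\in\mathcal F_d$, the regressor of Section 3 satisfies*
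$$R_n\le C\inf_{0<\epsilon\le1/4}\Big\{\epsilon^2+\Big(S_f(\epsilon)+\frac{N_f(\epsilon)}{\epsilon^2}\Big)\frac{\ln n}n\Big\}.$$
*In particular, if $k\ge1$ and $N_f(\epsilon)\le A\epsilon^{-k}$ for all $\epsilon\le1$, then*
$$R_n\le C\Big(\frac{A^2\ln n}n\Big)^{1/(1+2k)}.$$

The second term in the definition of $S_f(\epsilon)$ involves $K_f$ only at resolution $\epsilon$. So the gradients need only be close to a small set. As in [1], the function may vary in every direction.

The next result shows that a power of the covering number is unavoidable. It is proved in Appendix A.

**Proposition 1.** *There is a universal $c>0$ such that the following holds. Let $K\subset B$ be a symmetric convex body, let $0<\epsilon\le1$, and let $n\le\epsilon^{-2}N(K,\epsilon)^c$. Then every regressor has risk at least $c\epsilon^2$ for some distribution with $f\in\mathcal F_d$ and $K_f\subset K$.*

The exponent can be found exactly when the gradients lie on a manifold. For an integer $1\le k\le d$, let $\mathcal M(k,A,\kappa)$ be the class of $C^2$ functions on $2B$ with $|f|\le1$ and $\|\nabla f\|\le1$, whose gradient set $K=\nabla f(2B)$ satisfies two conditions. First, $N(K,\epsilon)\le A\epsilon^{-k}$ for $\epsilon\le1$. Second, there are rank-$k$ orthogonal projections $P_p$, $p\in K$, with
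$$\|P_p-P_q\|\le\kappa\|p-q\|,\qquad\|(I-P_p)(q-p)\|\le\kappa\|p-q\|^2\qquad(p,q\in K).\tag{3}$$

Any subset of a compact $C^2$ submanifold of dimension $k$ satisfies (3) for some $\kappa$, with $P_p$ the tangent projection. The set $K$ is unknown and varies with $f$. No bound on the second derivatives of $f$ is assumed.

**Theorem 2.** *There is a regressor such that, for all $f\in\mathcal M(k,A,\kappa)$ and all inputs in $B$,*
$$R_n\le C(k,A,\kappa)\,(d/n)^{2/(2+k)}\ln^2n .$$
*If $A\ge3^k$, every regressor has risk at least $c(k)\,n^{-2/(2+k)}$ for some distribution with $f$ in this class.*

The proof is in Appendix A. It locates a maximum of $f-g$ as in Lemma 1, and then slides it onto one of a few $k$-dimensional subspaces.

### 4.3 Proof of Theorem 1

Lemma 2 charges for describing the cover of $K_f$ in $\mathbb R^d$. The experts avoid this cost by describing only how its centers act on the observed inputs.

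We start with the standard guarantee for exponential weights [17].

**Lemma 3.** *Use the weights (2) with any countable family of experts that predict in $[-1,1]$ and have total mass at most 1. Suppose that each input sequence can be assigned an expert of mass at least $e^{-H}$, so that its prediction at each time $t$ depends only on $X_1,\dots,X_t$ and is within $\eta$ of $f(X_t)$. Then $R_n\le\eta^2+8H/n$.*

*Proof.* For $|y|\le1$, the map $v\mapsto\exp(-(v-y)^2/8)$ is concave on $[-1,1]$. So at time $t$ the total weight is multiplied by at most $\exp(-(\hat f_t(X_t)-Y_t)^2/8)$. Comparing the final total weight with that of the assigned expert $e$ gives
$$\sum_t(\hat f_t(X_t)-Y_t)^2\le\sum_t(e_t-Y_t)^2+8H .$$
If $g_t$ is determined by $X_t$ and the past, then
$$\mathbb E\big[(g_t-Y_t)^2-(f(X_t)-Y_t)^2\big]=\mathbb E(g_t-f(X_t))^2 .$$
Apply this to both sides. $\square$

In particular, a class that splits into $e^H$ parts of uniform diameter $\eta$ admits a regressor with $R_n\le\eta^2+8H/n$. One representative of each part serves as an expert.

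The next lemma is the perceptron argument, used for covering numbers in [18].

**Lemma 4.** *For $p\in B$ and any inputs in $B$, there is a list of at most $\epsilon^{-2}$ entries whose vector $w$ in (1) satisfies $|\langle w-p,X_t\rangle|\le\epsilon$ at every time $t$. Its entries with $s\le t$ depend only on $X_1,\dots,X_t$.*

*Proof.* At time $t$, as long as $|\langle p-w,X_t\rangle|>\epsilon$, append $(t,\sigma)$, where $\sigma$ is the sign of this inner product. Each entry lowers $\|p-w\|^2$ by more than $2\epsilon^2-\epsilon^2$. Initially $\|p-w\|^2\le1$. $\square$

We can now exhibit a good expert.

**Lemma 5.** *Consider a type with $N=N_f(\epsilon)$ and $M=N_f(\delta)$. Each input sequence can be assigned an expert of this type whose predictions satisfy the conditions of Lemma 3 with $\eta=26\epsilon$.*

*Proof.* Let $p_1,\dots,p_N\in B$ be the centers of an $\epsilon$-cover of $K_f$. Let $U:\mathbb R^m\to\mathbb R^d$ be a linear isometry whose range contains them. Then $\tilde f=f\circ U$ belongs to $\mathcal F_m$. Its gradients lie in $U^\top K_f$, so $N_{\tilde f}(\delta)\le M$.

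Choose $h\in\mathcal H$ within $19\epsilon$ of $\tilde f$. Choose $a_j\in Z$ within $\epsilon$ of $U^\top p_j$, and take $L_j$ from Lemma 4 applied to $p_j$.

Fix $t$ and put $x=X_t$. We have $\langle p_j,x\rangle=\langle U^\top p_j,U^\top x\rangle$. Hence the objective in (1) is at most $3\epsilon$ at the point of $Z$ nearest to $U^\top x$. The minimizer $z$ therefore satisfies
$$|\langle p_j,x-Uz\rangle|\le\epsilon+3\epsilon+\epsilon\qquad\text{for all }j .$$
By the mean value theorem, $f(x)-f(Uz)=\langle p,x-Uz\rangle$ for some $p\in K_f$. This $p$ is within $\epsilon$ of some $p_j$, and $\|x-Uz\|\le2$. So $|f(x)-\tilde f(z)|\le7\epsilon$, and $|f(x)-h(z)|\le26\epsilon$. $\square$

To finish, we count the experts. We may assume $\epsilon\ge n^{-1/2}$, since otherwise the bound follows from $R_n\le4$. We may also round $\epsilon$ up to a power of 2, since $N_f$ and $S_f$ are nonincreasing.

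Choose $(\delta,J)$ so that $M^{2J}=S_f(\epsilon)$ in Lemma 5. The logarithm of the number of experts of this type is at most
$$mM\ln(3/\delta)+M^{2J}\ln(3/\epsilon)+mN\ln(3/\epsilon)+N\epsilon^{-2}\ln(2n+1).$$
Since $m\le N\le M$, each of them has mass at least $e^{-H}$ with $H\le C(S_f(\epsilon)+N\epsilon^{-2})\ln n$. Lemma 3 gives the first bound of Theorem 1.

For the second, note that $S_f(\epsilon)+N_f(\epsilon)\epsilon^{-2}\le2A^2\epsilon^{-4k}$. Take $\epsilon=(A^2\ln n/n)^{1/(2+4k)}$. If this exceeds $1/4$, use $R_n\le4$. $\square$

## 5 Comparison with distance-based regressors

Section 2 explains why one global metric misses a nonconvex gradient set. One might hope to repair this by letting the metric vary with the query. We show that this can still lose a polynomial factor in the rate.

### 5.1 Setup

Here the inputs lie in $[0,1]^d$. For an integer $k\ge1$, let $\mathcal G_{d,k}$ be the class of differentiable functions on this cube with $|f|\le1$ and $\|\nabla f\|\le1$, whose gradient set has upper box dimension at most $k$.

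A *local averaging rule* predicts at $x$ by a convex combination of means of the $Y_i$, taken over nested convex sets that contain $x$ and at least one input. The sets and coefficients may depend on $x$, on $f$ and on all the inputs, but not on the noise.

This includes kernel regression with a nonnegative nonincreasing kernel, and nearest neighbor regression with ties included, under any seminorm. The seminorm may be chosen separately for each $x$, by an oracle or from an independent sample.

### 5.2 Results

**Theorem 3.**

*(a) There is a regressor with $R_n\le C(d)(\ln n/n)^{2/(2+2k)}$ for all $f\in\mathcal G_{d,k}$ and all inputs in the cube.*

*(b) Let $k=10s$ and $d=2s^2$ for an integer $s\ge1$. Let $\mu$ be uniform, and let the noise be independent and uniform on $\{\pm\frac12\}$. For all large $n$ there is a smooth $f\in\mathcal G_{d,k}$ for which every local averaging rule has*
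$$\mathbb E\|f_n-f\|_{2,\mu}^2\ge n^{-2/(2+k^2/100)} .$$

For $k>200$ the two rates differ by a power of $n$. Part (b) is proved in Appendix B.

*Proof of (a).* Let $f,g\in\mathcal G_{d,k}$ and $u=f-g$. The gradient set $D$ of $u$ has upper box dimension at most $2k$. So for each $I\subset[d]$ with $|I|>2k$, its projection $D_I$ is Lebesgue null in $\mathbb R^I$. There are thus arbitrarily small $v$ with $v_I\notin D_I$ for all such $I$.

Let $x$ maximize $u(x)-\langle v,x\rangle$ on the cube, and let $I=\{i:0<x_i<1\}$. Then $(\nabla u(x))_I=v_I$, which forces $|I|\le2k$. Let $v\to0$, and argue likewise for $-u$. It follows that $|u|$ attains its maximum on a face of dimension at most $2k$.

These faces have an $\epsilon$-net of $C(d)\epsilon^{-2k}$ points. Rounding the values on the net splits the class into $\exp(C(d)\epsilon^{-2k}\ln(3/\epsilon))$ parts of diameter at most $3\epsilon$. Apply Lemma 3 with $\epsilon=(\ln n/n)^{1/(2+2k)}$. $\square$

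## 6 Final remarks

A small set of gradients makes regression statistically easy whatever its shape, and boxes, ellipsoids and subspaces are special cases. Three questions remain open.

- For general $k$-dimensional gradient sets we have not determined the effective dimension. It lies between $k$ and $4k$ on the ball, and between $k$ and $2k$ on a fixed cube.
- We do not know whether the factor $\log\log(1/\epsilon)$ in Theorem 1 can be removed.
- Our regressors aggregate exponentially many experts of each type, and so lack the speed that makes gradient weighting attractive. By Theorem 3, a fast method with comparable rates cannot be a local averaging rule in the sense of Section 5.

## Appendix

## A Lower bounds and gradients on a manifold

For a closed symmetric convex set $K\subset B$, write $\rho_K(v)=\sup_{p\in K}\langle p,v\rangle$.

**Lemma 6.** *Suppose that $B$ contains $m$ points at mutual $\rho_K$-distance at least $4h$, where $h\le1/4$ and $nh^2\le m$. Then every regressor has risk at least $ch^2$ for some distribution whose regression function is smooth on $\mathbb R^d$, with $|f|\le h$ and all gradients in $K$. The constant $c$ is universal.*

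*Proof.* Call the points $y_i$. For $\sigma\in\{\pm1\}^m$, the function
$$\sum_i\sigma_i\min\{h,(2h-\rho_K(x-y_i))_+\}$$
is 1-Lipschitz for $\rho_K$. Mollifying it at Euclidean radius $h$ gives a smooth $f_\sigma$ with gradients in $K$ and $f_\sigma(y_i)=\sigma_ih$.

Let $\mu$ be uniform on the $y_i$, and let $Y\in\{\pm1\}$ have mean $f_\sigma(X)$. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of $\frac nmh\ln\frac{1+h}{1-h}\le3$. So each sign is guessed wrongly with probability bounded below by a universal constant. Each wrong sign costs at least $h^2/m$. This is Assouad's argument [19]. $\square$

*Proof of Proposition 1.* By [13], there are universal constants $0<\alpha\le1$ and $\beta\ge1$ such that, for every symmetric convex body $K$, covering $B$ by $\rho_K$-balls of radius $\alpha\epsilon$ takes at least $N(K,\epsilon)^{1/\beta}$ balls. A maximal $\alpha\epsilon$-separated subset of $B$ is at least this large. Apply Lemma 6 with $h=\alpha\epsilon/4$. $\square$

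For the lower bound of Theorem 2, let $K$ be the unit ball of a $k$-dimensional subspace. It satisfies (3) with constant $P_p$, and $N(K,\epsilon)\le3^k\epsilon^{-k}$. Lemma 6 applies with $m\ge(4h)^{-k}$ and $h=\frac14n^{-1/(2+k)}$.

The upper bound uses the classical fact that such functions are ruled (compare [20]).

**Lemma 7.** *Let $f\in\mathcal M(k,A,\kappa)$ and $p=\nabla f(x)$. If $P_p\nu=0$ and $\|x\|+\|\nu\|<2$, then $f(x+\nu)=f(x)+\langle p,\nu\rangle$.*

*Proof.* At an interior point $y$, the second inequality of (3) gives $(I-P_{\nabla f(y)})\nabla^2f(y)=0$. By symmetry, $\nabla^2f(y)(I-P_{\nabla f(y)})=0$.

Solve $\dot y=(I-P_{\nabla f(y)})\nu$ with $y(0)=x$. The field is locally Lipschitz and has norm at most $\|\nu\|$, so the solution exists on $[0,1]$. Along it, $\frac d{dt}\nabla f(y)=0$. Hence $\nabla f(y)=p$ and $\dot y=\nu$ throughout. $\square$

*Proof of the upper bound in Theorem 2.* Constants $C$ depend only on $k,A,\kappa$. Let $\epsilon$ be small in terms of these parameters. Put
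$$a=\ln(1/\epsilon),\qquad\theta=c_0/a,\qquad\eta=\theta/a^2,$$
where $c_0$ is a small constant fixed below. We may assume $a\ge1$ and $\epsilon\le\theta\le1$. Write $K^f=\nabla f(2B)$, and $P^f_p$ for the associated projections.

We show that the class splits into $\exp(Cd\epsilon^{-k}a)$ parts of diameter at most $17\epsilon/\theta$ on $B$.

*Step 1: the partition.* For each $f$, list $\lfloor A\epsilon^{-k}\rfloor$ points of $K^f$, repetitions allowed, that form a $2\epsilon$-net of it. Round each listed point $p$, and an orthonormal basis of the range of $P^f_p$, to a fixed $\epsilon$-net of $B$. Group the functions by their rounded lists. There are at most $\exp(Cd\epsilon^{-k}a)$ groups. By (3), any $f,g$ in one group satisfy:

(i) for each $q\in K^g$ there is $q'\in K^f$ with $\|q-q'\|+\|P^g_q-P^f_{q'}\|\le C\epsilon$.

Fix one function in each group, and take its projections at a $2\theta$-net of its gradient set. This gives a family $\mathcal Q$ of at most $A\theta^{-k}$ projections. By (i), every $f$ in the group satisfies:

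(ii) each $P^f_p$ is within $C\theta$ of some $Q\in\mathcal Q$.

The sets $\operatorname{range}(Q)\cap2B$, $Q\in\mathcal Q$, have $(\epsilon/\theta)$-nets with $C\epsilon^{-k}$ points in total. Split the group by the values at these points, to accuracy $\epsilon/\theta$. For $f,g$ in one part, $u=f-g$ satisfies:

(iii) $|u|\le3\epsilon/\theta$ on $\operatorname{range}(Q)\cap2B$, for all $Q\in\mathcal Q$.

Finally, refine the partition by the first case of Lemma 2, applied to $x\mapsto f(2x)/2$ at scale $\eta/38$. This ensures:

(iv) $|u|\le\eta$ on $2B$.

The last refinement adds at most $Cda^{12k+1}\le Cd\epsilon^{-k}$ to the logarithm of the number of parts. So the count is as claimed.

*Step 2: locating a maximum.* In this step and the next, the constants $C$ do not depend on $c_0$. Suppose that $f,g$ lie in one part and that $\max_Bu>17\epsilon/\theta$. Put
$$\Phi(x)=\|x\|^2+4a(\|x\|-1)_+^2,$$
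and let $x$ maximize $e^{-\Phi}u$ on $2B$.

The maximum exceeds $6\epsilon/\theta$, because $\Phi\le1$ on $B$. At points of norm at least $3/2$ we have $e^{-\Phi}u\le2\epsilon$. Hence $\|x\|<3/2$, and $t=u(x)$ satisfies
$$6\epsilon/\theta<t\le\eta .\tag{4}$$

Let $p=\nabla f(x)$, $q=\nabla g(x)$ and $P=P^f_p$. Stationarity gives $p-q=t\nabla\Phi(x)=t\omega x$, with $2\le\omega\le5a$. Together with (i), (3) and $\epsilon\le t$, this yields
$$\|p-q\|\le Cat,\qquad\|P-P^g_q\|\le Cat,\qquad\|(I-P)(p-q)\|\le C(a^2t^2+\epsilon).\tag{5}$$
Divide the last bound by $t\omega$ and use (4). We get $\|(I-P)x\|\le C(a^2t+\epsilon/t)\le C\theta$.

*Step 3: sliding.* Take $Q$ from (ii). For small $c_0$ we have $\|Q-P\|\le1/2$. Then $P$ maps the range of $Q$ bijectively onto the range of $P$, with inverse of norm at most 2.

So there is $y\in\operatorname{range}(Q)$ with $Py=Px$ and $\|y\|\le3$. The vector $\nu=y-x$ satisfies $P\nu=0$ and
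$$\|\nu\|\le\|(Q-P)y\|+\|(I-P)x\|\le C\theta\le1/4 .$$
Put $\nu'=(I-P^g_q)\nu$. By (5), $\|\nu-\nu'\|=\|(P^g_q-P)\nu\|\le Cat\theta$.

Apply Lemma 7 to $f$ along $\nu$, and to $g$ along $\nu'$. Since $g$ is 1-Lipschitz,
$$u(y)\ge t-\|p-q\|\,\|\nu\|-2\|\nu-\nu'\|\ge t(1-Ca\theta)\ge t/2$$
once $c_0$ is small enough. By (4), this contradicts (iii). Exchanging $f$ and $g$ gives the diameter bound.

Lemma 3 now gives $R_n\le C(\epsilon^2a^2+d\epsilon^{-k}a/n)$. Take $\epsilon=(d/n)^{1/(2+k)}$. If this is not small, the claim follows from $R_n\le4$. $\square$

## B Limits of local averaging

The following lemma is a version of the construction of Pabbaraju [15]. We include a proof to fix the constants. A *term* assigns bits to some of the coordinates.

**Lemma 8.** *On $2s^2$ coordinates there is a family of terms with these properties.*

1. *Each term assigns at most $10s$ bits, at least one of which is 1.*
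2. *Any two terms assign opposite bits to some coordinate.*
3. *For every set $R$ of fewer than $s(s+1)$ coordinates, some term assigns no 1 in $R$.*

*Proof.* Form $s$ blocks, each indexed by $[2s]$. For each pair of blocks $\{i,j\}$, draw an independent uniform ordering of $[2s]$. For $S\subset[2s]$ of size $s$, let $r_{ij}(S)$ be the first position in this ordering occupied by an element of $S$.

The term $(i,S)$ assigns the indicator of $S$ to block $i$. In each other block $j$, it assigns 0 to the first $r_{ij}(S)$ coordinates of the ordering.

Distinct terms with the same $i$ conflict in block $i$. If $i\ne j$ and $r_{ij}(S')\le r_{ij}(S)$, then $(i,S)$ and $(j,S')$ conflict at the first element of $S'$ in block $j$. This gives property 2. For property 3, some block meets $R$ in at most $s$ coordinates, and we choose $S$ to avoid them.

Finally, $\mathbb P(r_{ij}(S)>t)\le2^{-t}$, so $\mathbb E(3/2)^{r_{ij}(S)}\le3$. The probability that $\sum_jr_{ij}(S)>8s$ for some term is therefore at most $s4^s3^s(2/3)^{8s}<1$. So property 1 holds for some choice of orderings. $\square$

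*Proof of Theorem 3(b).* Constants depend only on $s$, and $n$ is large. Write $|V|$ for volume. Put
$$m=s(s+1),\qquad M=\lfloor n^{1/(m+2)}\rfloor,\qquad\ell=\ln^2n,\qquad v=(\ell^d/M)^m .$$
Then $nv$ is of order $M^2\ell^{dm}$.

*Step 1: the function.* Let $\gamma=1/(8d)$. Let $\phi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to 1 on $[\gamma,1-\gamma]$. Cut each axis into $M$ equal intervals, and label interval $l\in\{0,\dots,M-1\}$ of axis $i$ with an independent fair bit $\beta_{il}$. Set
$$\phi_{i,b}(t)=\sum_{l:\beta_{il}=b}\phi(Mt-l),\qquad f(x)=h\sum_T\prod_{i\text{ assigned by }T}\phi_{i,T_i}(x_i).$$
Here $T$ runs over the terms of Lemma 8, and $h=c/M$.

The summands have disjoint supports. So, for small $c$, we have $0\le f\le h\le1/2$ and $\|\nabla f\|\le1$. Each gradient has at most $k$ nonzero entries, and hence $f\in\mathcal G_{d,k}$.

Let $H$ be the set of points each of whose coordinates lies in the middle half of an interval labeled 0. Then $f=0$ on $H$. With probability tending to 1, $|H|\ge8^{-d}$.

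*Step 2: test ellipsoids.* Let $\mathcal E$ consist of the nondegenerate ellipsoids $z+\Lambda B\subset[0,1]^d$ for which all entries of $z$ and $\Lambda$ are multiples of $n^{-2}$. It has at most $n^C$ members. Let $E^+$ be the dilate of $E$ by $3d$ about its center.

Every convex $V\subset[0,1]^d$ with $|V|\ge1/n$ satisfies
$$E\subset V\subset E^+\qquad\text{for some }E\in\mathcal E .\tag{6}$$
Indeed, $V$ lies in the $d$-fold dilate of its John ellipsoid, whose semiaxes are therefore at least $c/n$. Halve that ellipsoid and round its parameters.

We claim that the labels have the following property with probability tending to 1.

(P) Let $E\in\mathcal E$ have width at least $\ell/(24dM)$ along each coordinate of a set $I$, and let $b\in\{0,1\}^I$. Then on a fraction at least $2^{-d-2}$ of $E$, we have $\phi_{i,b_i}(x_i)=1$ for all $i\in I$.

Under the uniform law on $E$, each coordinate in $I$ has a unimodal density bounded by $CM/\ell$. So each of its $M$ intervals has mass at most $C/\ell$. By unimodality, the end pieces of relative length $\gamma$ have total mass at most $2\gamma(1+C/\ell)\le1/(2d)$. The fraction in (P) thus has mean at least $2^{-d-1}$ over the labels.

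Changing one label changes this fraction by at most the mass of its interval. The squares of these masses sum to at most $C/\ell$. McDiarmid's inequality bounds the failure probability by $e^{-c\ell}$, and a union bound proves the claim.

Fix labels for which (P) holds and $|H|\ge8^{-d}$. This fixes $f$.

Write $\#W$ for the number of inputs in a set $W$, and let $G=\{f=h\}$. By Bernstein's inequality and a union bound, with probability at least $1/2$ every $E\in\mathcal E$ satisfies
$$\#E^+\le2n|E^+|+\ell,\qquad\#(E\cap G)\ge\tfrac n2|E\cap G|-\ell .\tag{7}$$
Condition on inputs for which (7) holds.

*Step 3: large neighborhoods are biased.* Let $x\in H$, and let $V\ni x$ be a convex subset of the cube with $|V|>v$. Among the $d+1$ intervals $(\ell^j/M,\ell^{j+1}/M]$, $0\le j\le d$, one contains none of the $d$ coordinate widths of $V$. For this $j$, let $R$ be the set of coordinates of width at most $\ell^j/M$. Since $v<|V|\le(\ell^d/M)^{|R|}$, we have $|R|<m$.

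Let $V'=x+(V-x)/(8\ell^j)$, a subset of $V$. On $V'$ we have $\phi_{i,0}=1$ for all $i\in R$, because $x\in H$. The other widths of $V'$ exceed $\ell/(8M)$. Also $|V'|\ge\ell^{-C}|V|\ge1/n$.

Take $E$ from (6) for $V'$, and take a term that assigns no 1 in $R$. Apply (P) to the bits that this term assigns outside $R$. This gives $|E\cap G|\ge\ell^{-C}|V|$.

Since $n|V|\ge M^2$, (7) gives $\#(V\cap G)\ge\ell^{-C}n|V|$. Applying (6) and (7) to $V$ itself gives $\#V\le Cn|V|$. So the mean of $f$ over the inputs in $V$ is at least $h\ell^{-C}$, whereas $f(x)=0$.

*Step 4: conclusion.* A convex subset of the cube of volume at most $v$ lies in one of volume exactly $v$. By (6) and (7), it contains at most $Cnv$ inputs.

Consider a local averaging rule at $x\in H$, with its sets intersected with the cube. There are two cases.

- The sets of volume above $v$ carry at least half of the weight. Since $f\ge0$, Step 3 shows that the bias is at least $h\ell^{-C}/2$.
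- The remaining sets carry at least half of the weight. Since they are nested, this weight sits on at most $Cnv$ inputs. By Cauchy–Schwarz, the variance is at least $c/(nv)$.

In both cases the conditional squared error at $x$ is at least $M^{-2}\ell^{-C}$. Integrating over $H$ and over the event (7) gives
$$\mathbb E\|f_n-f\|_{2,\mu}^2\ge n^{-2/(m+2)}\ell^{-C}.$$
Since $m>s^2=k^2/100$, this exceeds $n^{-2/(2+k^2/100)}$ for large $n$. $\square$
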